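# A Sharp Error Floor for Auto-Tuned Plug-and-Play Deconvolution with Spectral Zeros and Bounded-Score Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaptivePnP is a recent plug-and-play (PnP) method that re-estimates the noise level $\sigma$ and the step size $\gamma$ from its own residual, using maximum likelihood restricted to an identifiable window. We prove a limit on its accuracy that no choice of window tolerance removes. We consider white Gaussian noise and blurs for which a fraction of about $s^\alpha$ of the squared singular values lies below $s$, where $0<\alpha<1$. Uniform motion blur has $\alpha=1/2$. We let the image size grow and then let $\sigma\to0$. Suppose the denoiser moves its input by at most $G\gamma^2$ in root mean square (RMS), as the proximal map of a $G$-Lipschitz regularizer does. Then the denoised iterates of the proximal gradient version repeatedly have RMS error at least $(c_\alpha-o(1))/G$, where $c_\alpha=\sin\frac{\pi\alpha}{4-2\alpha}$. The same floor holds at every fixed point of the ADMM version, and the constant is optimal in both cases. The proof rests on a Hardy–Littlewood inequality for residuals. We also give a Gaussian prior and a motion blur for which, with the exact MMSE denoiser, PnP with known $\sigma$ has mean squared error $O(\sigma)$. In this example the best fixed point of the adaptive ADMM version is asymptotically no better than ignoring the data, and no stopping rule makes the adaptive proximal gradient version consistent.

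## I. Introduction

Plug-and-play (PnP) reconstruction combines a data-fitting proximal map with a denoiser that stands in for the image prior [2]. The balance between the two is set by a noise level $\sigma$ and a step size $\gamma$. Duba-Sullivan et al. [1] recently proposed AdaptivePnP, which estimates both from the current residual with an identifiable maximum likelihood (IML) estimator. They characterize the identifiable window, prove that the estimate exists, and report that ten iterations match or exceed tuned baselines. It is natural to ask whether these results can be strengthened to a guarantee that the error vanishes with the noise.

Existing PnP theory does not answer this question. Convergence is known for several schemes with a decreasing denoising level [3], [4], but these results do not bound the distance to the true image. Regularization and recovery guarantees [5], [6] do not treat a noise level fed back from the residual.

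The theory of parameter choice does not answer it either. Bakushinskii's veto excludes convergence without knowledge of the noise level, but only for worst-case noise [7]. Convergent rules exist for white noise [8] and, under restrictions on the noise, for convex regularizers [9], [10]. The closest negative result we know is Vogel's theorem that the L-curve can fail to converge for linear Tikhonov regularization in white noise [11]. Joint maximum a posteriori (MAP) estimation of the image and the noise level is known to be degenerate [12], although this leaves open whether it has good local solutions. Liang et al. [13] show, in a local analysis, that residual-based rules cannot determine the best denoiser scale.

In this paper, we show that the answer is negative for blurs with sufficiently many small singular values, and we find the exact obstruction. It is an inequality satisfied by the residual of every image near the truth, so it applies to nonlinear and nonconvex denoisers and to all fixed points. Its constant for motion blur is that of the Hardy–Littlewood inequality $\|f'\|^2\le2\|f\|\,\|f''\|$ on the half-line [14]. Constants of the same form appear in the weighted extensions of Everitt and Zettl [15]; see also [16]. What is new here is that white noise imposes such an inequality on residuals, and that it controls the PnP iteration.

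For white Gaussian noise and large images blurred as in Section II-B, our main contributions are:

- A sharp lower bound on the product of the error and the data-fitting gradient, in terms of the residual energy;
- An inequality between the error and the denoiser score along AdaptivePnP runs, valid for every denoiser while the error stays below an explicit multiple of $\sigma$;
- An error floor for bounded-score denoisers, which is sharp for the proximal gradient method (PGM) and for fixed points of the alternating direction method of multipliers (ADMM); and
- A Gaussian example in which known-$\sigma$ PnP is consistent, while every iterate of AdaptivePnP-PGM has error bounded away from zero.

## II. Problem Setting

### A. AdaptivePnP

We observe $y=Ax+\sigma w$, where $A\in\mathbb R^{M\times M}$ has operator norm at most one and $w\sim\mathcal N(0,I)$. Throughout, $\langle a,a'\rangle=a^{\mathsf T}a'/M$, so $\|\cdot\|$ is the RMS norm.

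For an image $v$ with residual $z=y-Av$, and for $\rho>0$, define

$$
C_\rho=I+\rho^2AA^{\mathsf T},\qquad \Phi_\rho(v)=\langle z,C_\rho^{-1}z\rangle,\qquad \Psi_\rho(v)=\Phi_\rho(v)\,(\det C_\rho)^{1/M}.
$$

The profiled negative log-likelihood of [1] is $M\log\Psi_\rho$ plus a constant. The IML estimator takes a global minimizer $\hat\rho$ of $\Psi_\rho(v)$ over the identifiable window $[\rho_{\inf},\rho_{\sup}]$ and returns

$$
\hat\sigma^2=\Phi_{\hat\rho}(v),\qquad \hat\gamma=\hat\rho\hat\sigma .
$$

We write $\hat\Psi$ for the minimum value. The window depends on $A$ and on a tolerance $\tau$. We allow any $\tau$ for which it is nonempty, including one that depends on $M$ and $\sigma$.

The data-fitting proximal map is $F_\rho(v)=v+d$, where $d=\rho^2A^{\mathsf T}r$ and $r=C_\rho^{-1}z=y-A(v+d)$. It satisfies

$$
\rho^2\Phi_\rho(v)=\min_{\xi}\left\{\rho^2\|y-A\xi\|^2+\|\xi-v\|^2\right\}=\rho^2\|r\|^2+\|d\|^2. \tag{1}
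$$

Let $D_\gamma$ be a denoiser, and let the index $k$ denote quantities computed at $v_k$ with $\rho=\hat\rho_k$. AdaptivePnP-PGM iterates

$$
x_k=F_{\hat\rho_k}(v_k),\qquad v_{k+1}=D_{\hat\gamma_k}(x_k).
$$

AdaptivePnP-ADMM iterates

$$
x_{k+1}=F_{\hat\rho_k}(v_k-\hat\gamma_k^2u_k),\quad v_{k+1}=D_{\hat\gamma_k}(x_{k+1}+\hat\gamma_k^2u_k),\quad u_{k+1}=u_k+\frac{x_{k+1}-v_{k+1}}{\hat\gamma_k^2}.
$$

We call the $v_k$ the denoised iterates. PGM returns its last $x_k$, and ADMM returns its last $v_k$. In [1], PGM starts from $x_0=A^{\mathsf T}y$, with $\hat\gamma_0$ computed at $x_0$. Except in the example of Section IV, we allow any initial state.

### B. Forward Models

Let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $AA^{\mathsf T}$, and let $\mu_M(s)$ be the fraction of them that are at most $s$. We assume that there is a distribution function $\mu$ on $[0,1]$ with

$$
\mu(s)\sim b\,s^\alpha\log^p(1/s)\quad\text{as }s\to0,\qquad 0<\alpha<1,\quad b>0,\quad p\ge0. \tag{2}
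$$

We also assume that $\sup_s|\mu_M(s)-\mu(s)|\le\Delta$, where $\Delta=\Delta_M$ satisfies $\Delta\sqrt M\to\infty$ and $\Delta\log M\to0$.

For circular convolution of $n\times n$ images with a fixed finite kernel, $\mu(s)$ is the fraction of frequencies at which the power spectrum is at most $s$. This set meets each horizontal or vertical line in boundedly many arcs. Hence $|\mu_M-\mu|=O(1/n)$, and we may take $\Delta=(\log n)/n$. Condition (2) then holds in the following cases.

- Horizontal uniform motion blur over $L\ge2$ pixels has power spectrum $\sin^2(L\omega/2)/(L^2\sin^2(\omega/2))$. This gives $\alpha=1/2$, $p=0$, and $b=\frac2\pi\cot\frac{\pi}{2L}$.
- The $L\times L$ uniform blur has $\alpha=1/2$ and $p=1$.
- A symmetric kernel whose transfer function has zeros, with nonzero gradient at each of them, has $\alpha=1/2$ and $p=0$.

Kernels with no spectral zeros, or with only isolated nondegenerate zeros, are not covered. We do not claim that the twelve test kernels of [1] satisfy (2).

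Given a constant $B$, we call a radius $R$ *admissible* if

$$
B\le R/\sigma\le B^{-1}\Delta^{-(1-\alpha)/(2\alpha)}. \tag{3}
$$

Every fixed $R$ is admissible when $\sigma$ is small and $M$ is then large. For $n\times n$ motion blur, the upper limit is $B^{-1}\sqrt{n/\log n}$. Some upper limit is necessary, since for a fixed invertible $A$ the inverse filter is consistent as $\sigma\to0$.

### C. Denoisers

We define the *score* of a denoiser as

$$
S_\gamma(\xi)=\frac{\xi-D_\gamma(\xi)}{\gamma^2}.
$$

The score is *bounded by $G$ within radius $R$* if $\|S_\gamma(\xi)\|\le G$ whenever $\gamma>0$ and $\|D_\gamma(\xi)-x\|\le R$. Three standard families have this property.

- A proximal denoiser $D_\gamma(\xi)\in\arg\min_v\{\|v-\xi\|^2/(2\gamma^2)+\phi(v)\}$ has it when $\phi$ is $G$-Lipschitz, convex or not. This includes $\ell_1$ and total variation regularizers.
- By Tweedie's formula, the minimum mean squared error (MMSE) denoiser has it when the gradient of the log-prior has RMS norm at most $G$.
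- The MMSE denoiser of $\mathcal N(m,\Sigma)$ has $S_\gamma(\xi)=\Sigma^{-1}(D_\gamma(\xi)-m)$. We may therefore take $G=\|\Sigma^{-1}(x-m)\|+R\|\Sigma^{-1}\|_{\rm op}$.

## III. Error Floor

This section describes the results; formal statements and proofs are in the Appendix. We fix a positive constant $c$ smaller than

$$
c_\alpha=-\cos\frac{\pi}{2-\alpha}=\sin\frac{\pi\alpha}{4-2\alpha},\qquad c_{1/2}=\frac12.
$$

The lower bounds hold on a single event whose probability tends to one as $M\to\infty$.

### A. Residual Inequality

Theorem A.3 shows that, for every admissible $R$, every image $v$ with $\|v-x\|\le R$ satisfies

$$
c\,\|z\|^2\le R\,\|A^{\mathsf T}z\|. \tag{4}
$$

The connection with [14] is easiest to see for $\alpha=1/2$. If a function $f$ on the half-line has sine transform $e(\omega)$, then the cosine transform of $-f'$ is $\sqrt{2/\pi}\,f(0)-\omega e(\omega)$. Near a simple zero of the blur, the residual has the same form, $\sigma w(\omega)-\omega e(\omega)$. Thus white noise plays the role of the boundary value, and $(v-x,\,z,\,A^{\mathsf T}z)$ correspond to $(f,\,-f',\,f'')$.

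### B. Fixed Points

At a fixed point of ADMM, $A^{\mathsf T}z=\hat\sigma^2u$, where $u$ is the denoiser score. The IML estimate satisfies $\hat\sigma^2\le\|z\|^2$, so (4) gives $R\|u\|\ge c$. The noise level has cancelled. If the score is bounded by $G$, then no fixed point lies within an admissible distance $R\le c/G$ of the true image.

This argument uses very little about the estimator. If $\hat\sigma^2\le\Gamma\|z\|^2$, the floor is $c/(\Gamma G)$ for every choice of $\gamma$ (Corollary A.4). The sample variance satisfies such a bound, and so does a median estimate from a fixed fraction of the orthonormal wavelet coefficients of $z$. Stationary points of the joint MAP objective $\frac12\log\|y-Av\|^2+\phi(v)$ satisfy the same equation with $\hat\sigma^2=\|z\|^2$, so they obey the same floor.

The floor does not reflect a lack of information about $\sigma$. Let $\Pi_s$ project onto the eigenvectors with $\lambda_i\le s$. The estimate $\|\Pi_sz\|/\sqrt{\mu_M(s)}$ differs from $\sigma(1+o(1))$ by at most $R\sqrt{s/\mu_M(s)}$, which is small for small $s$ and large $M$. This estimate has $\Gamma=1/\mu_M(s)$. Corollary A.4 shows that an unbounded $\Gamma$ is necessary for consistent fixed points.

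### C. Iterates

The iterates need not converge, so we also bound them directly. Both algorithms can be written as

$$
v_{k+1}=v_k+d_k-\hat\gamma_k^2g_k. \tag{5}
$$

For PGM, $g_k=S_{\hat\gamma_k}(x_k)$. For ADMM, let $J_k=(I+\hat\rho_k^2A^{\mathsf T}A)^{-1}$. Then $x_{k+1}=v_k+d_k-\hat\gamma_k^2J_ku_k$, and so

$$
g_k=u_{k+1}-(I-J_k)u_k,\qquad u_{k+1}=S_{\hat\gamma_k}(x_{k+1}+\hat\gamma_k^2u_k). \tag{6}
$$

Theorem A.6 shows that, for any denoiser and any admissible error bounds $R_k$,

$$
c^2\sum_k\frac{\hat\gamma_k^2}{R_k^2}\le\sum_k\hat\gamma_k^2\|g_k\|^2+O\!\left(\log\frac{\max_kR_k}{\sigma}\right).
$$

A small error can therefore be sustained only by a large score.

When the score is bounded by $G$, the PGM iterates leave the ball of radius $R=c/G$ about $x$ within

$$
T=B\,(1+\rho_{\inf}^{-2})\,(R/\sigma)^{2/(1-\alpha)} \tag{7}
$$

steps of entering it (Corollary A.7). For the proximal denoiser of a $G$-Lipschitz regularizer, they eventually stay outside. For ADMM runs that need not converge, we obtain the radius $c/(2G)$. Theorem A.8 shows that $c_\alpha$ cannot be increased for PGM or for ADMM fixed points.

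The bound (7) is far larger than the ten iterations used in [1], so these results do not conflict with the experiments there. They show that, in this setting, the iteration count acts as a regularization parameter.

## IV. Gaussian Example

We next ask whether an exact denoiser or a well-chosen iteration count can remove the floor. Let $A$ be horizontal uniform motion blur over $L$ pixels, where $L$ divides $n$. Let $m$ satisfy $Am=0$ and $\|m\|=1$; zero-mean vertical stripes of period $L$ are an example. Draw $x\sim\mathcal N(m,I)$ independently of $w$, and use the exact MMSE denoiser

$$
D_\gamma(\xi)=m+\frac{\xi-m}{1+\gamma^2}.
$$

Theorem A.9 compares three methods as $n\to\infty$ and then $\sigma\to0$.

| Method | Mean squared error |
|---|---|
| Limit of PnP-PGM with the true $\sigma$ and a fixed $\rho$ | $O(\sigma)$ |
| Best fixed point of AdaptivePnP-ADMM | tends to $1$ |
| Best iterate of AdaptivePnP-PGM | at least a positive constant |

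The value $1$ is the prior variance, which is the error of discarding $y$ and returning $m$. At this fixed point, $\hat\sigma$ is of order $\sigma^2$.

The last row has two causes. The early iterates have not received enough denoising to recover $m$. By the time they could have, the noise estimate has collapsed. Our constant in this row is very small, and we have not tried to optimize it.

## V. Conclusion

We showed that estimating the noise level from the residual creates an error floor for large images, blurs satisfying (2), and denoisers with bounded score. The floor is independent of the IML tolerance, and its constant is sharp for PGM and for ADMM fixed points. Any guarantee of vanishing error for these blurs must therefore use a score that grows as $\gamma\to0$, a different noise estimator, or early stopping. The Gaussian example shows that early stopping alone is not always enough. We do not know whether learned denoisers escape the floor through a growing score, or whether the factor of two for general ADMM runs is necessary.

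## Appendix: Derivations for the Error Floor

Write the singular value decomposition as $A=E\Lambda^{1/2}U^{\mathsf T}$. For an image $v$ with error $e=v-x$, let $\tilde z=E^{\mathsf T}z$, $\tilde w=E^{\mathsf T}w$, and $\tilde e=U^{\mathsf T}e$. Then

$$
\sigma\tilde w_i=\tilde z_i+\sqrt{\lambda_i}\,\tilde e_i. \tag{8}
$$

Let $\mu_w(s)=M^{-1}\sum_{\lambda_i\le s}\tilde w_i^2$, and define the event

$$
\Omega=\left\{\sup_s|\mu_w(s)-\mu(s)|\le2\Delta,\quad \tilde w_1^2\ge1/M\right\}.
$$

Kolmogorov's maximal inequality for the partial sums of $\tilde w_i^2-1$ gives $\mathbb P(\Omega)\ge1-2/(M\Delta^2)-M^{-1/2}\to1$. On $\Omega$ we have $\|w\|\le2$.

We assume throughout that $M$ is large and that $\Omega$ holds, and we fix $0<c<c_\alpha$ and $\delta>0$. Results A.3–A.7 hold with a constant $B$ that depends only on $\mu$, $c$, and $\delta$. They hold simultaneously for all images $x$, noise levels, tolerances, and denoisers. Enlarging $B$ only weakens them, so we do so freely.

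We use the following facts from [1]. The window is the interval on which two functions $V_\gamma(\rho)$ and $V_\sigma(\rho)$ are at most $\tau^2$. The function $V_\sigma$ is nondecreasing, and $V_\gamma/V_\sigma=\operatorname{Tr}C_\rho^{-2}/\operatorname{Tr}(I-C_\rho^{-1})^2$. Also, $\rho_{\inf}>0$, and $\rho_{\sup}=\infty$ is possible only if $\lambda_1=0$. In that case $\tilde z_1=\sigma\tilde w_1\ne0$, so $\Psi_\rho\to\infty$ as $\rho\to\infty$. Hence the IML estimate exists whenever $z\ne0$.

**Lemma A.1 (Lower End of the Window).** *There is a constant $\bar\rho$, depending only on $\mu$, such that every nonempty window has $\rho_{\inf}\le\bar\rho$.*

*Proof.* Choose $\bar\rho$ with $\int(1+\bar\rho^2\lambda)^{-1}d\mu<1/2$. For large $M$,

$$
\operatorname{Tr}(I-C_{\bar\rho}^{-1})^2-\operatorname{Tr}C_{\bar\rho}^{-2}=M-2\operatorname{Tr}C_{\bar\rho}^{-1}>0,
$$

so $V_\gamma(\bar\rho)\le V_\sigma(\bar\rho)$. If the window contains some $\rho\ge\bar\rho$, then $V_\sigma(\bar\rho)\le V_\sigma(\rho)\le\tau^2$, so it also contains $\bar\rho$. ∎

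**Lemma A.2 (Spectral Sums).** *Let $\psi$ be a rational function with no poles in $[0,\infty)$ and with $\psi(\infty)=0$. Let $\mathcal I(\psi)=\alpha\int_0^\infty\psi(t)t^{\alpha-1}dt$. Then*

$$
\int\psi(\lambda/s)\,d\mu_w=\int\psi(\lambda/s)\,d\mu+O(\Delta)
$$

*uniformly in $s>0$, and $\int\psi(\lambda/s)\,d\mu=(\mathcal I(\psi)+o(1))\mu(s)$ as $s\to0$. In particular, if $\mathcal I(\psi)>0$, there are constants $B_0,s_+>0$ such that*

$$
\int\psi(\lambda/s)\,d\mu_w\ge s^\alpha/B_0\qquad\text{for }(B_0\Delta)^{1/\alpha}\le s\le s_+. \tag{9}
$$

*Proof.* We have $\int\psi(\lambda/s)\,d\mu_w=-\int_0^\infty\psi'(t)\mu_w(st)\,dt$, and likewise for $\mu$. Since $|\psi'(t)|=O((1+t)^{-2})$, the two integrals differ by $O(\Delta)$.

By (2), the ratio $\mu(st)/\mu(s)$ tends to $t^\alpha$, and for $s\le1$ it is bounded by a multiple of $\max\{1,t^\alpha\}$. Dominated convergence and integration by parts give the second claim. Finally, (9) follows because $\mu(s)\ge bs^\alpha/2$ for small $s$. ∎

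We now prove the inequality on which the other results depend.

**Theorem A.3 (Residual Inequality).** *If $R$ is admissible and $\|v-x\|\le R$, then*

1. $c\|z\|^2\le R\|A^{\mathsf T}z\|$;
2. $\|z\|^2\ge B^{-1}R^2(\sigma/R)^{2/(1-\alpha)}$.

*Proof.* Define

$$
Q_c(t)=t^2-2ct+1,\qquad \psi_c(t)=\frac{t-2c}{Q_c(t)},\qquad \chi(t)=\frac{t}{(1+t)^2}.
$$

Write $c=-\cos\theta$ with $\theta\in(\pi/2,\pi)$. Then $\psi_c(t)\sin\theta=\operatorname{Im}[e^{2i\theta}/(1+te^{i\theta})]$. Using $\int_0^\infty t^{\alpha-1}(1+te^{i\theta})^{-1}dt=\pi e^{-i\alpha\theta}/\sin\pi\alpha$, we obtain

$$
\mathcal I(\psi_c)=\frac{\alpha\pi\sin((2-\alpha)\theta)}{\sin\theta\,\sin\pi\alpha}. \tag{10}
$$

This is positive for $c<c_\alpha$ and zero for $c=c_\alpha$. Choose $B_0$ and $s_+$ so that (9) holds for both $\psi_c$ and $\chi$.

First we prove part 2. Let $s_0=(\sigma^2/(4B_0R^2))^{1/(1-\alpha)}$. By (3), $s_0$ lies in the range of (9) when $B$ is large. Thus

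$$
\sigma^2\|\Lambda^{1/2}(\Lambda+s_0I)^{-1}\tilde w\|^2=\frac{\sigma^2}{s_0}\int\chi(\lambda/s_0)\,d\mu_w\ge4R^2.
$$

By (8) and the triangle inequality,

$$
R\le\|\Lambda^{1/2}(\Lambda+s_0I)^{-1}\tilde z\|\le\min\left\{\frac{\|z\|}{2\sqrt{s_0}},\ \frac{\|A^{\mathsf T}z\|}{s_0}\right\}.
$$

The first bound gives part 2. The second shows that $s:=\|A^{\mathsf T}z\|/R$ is at least $s_0$.

Next we prove part 1, which states that $c\|z\|^2\le sR^2$. Suppose that $s\le s_+$. With $t=\lambda_i/s$, expanding by means of (8) verifies the identity

$$
s\tilde e_i^2+(t-2c)\tilde z_i^2=\psi_c(t)\,\sigma^2\tilde w_i^2+\frac{\left(\sqrt s\,\tilde e_i-(t-2c)\sqrt t\,\tilde z_i\right)^2}{Q_c(t)}.
$$

Since $Q_c>0$, averaging over $i$ and applying (9) gives

$$
2c\|z\|^2\le s\|e\|^2+\|A^{\mathsf T}z\|^2/s\le2sR^2.
$$

Now suppose that $s>s_+$ and $c\|z\|^2>sR^2$. Then

$$
\|z\|^2=\sigma\langle w,z\rangle-\langle e,A^{\mathsf T}z\rangle\le2\sigma\|z\|+c\|z\|^2.
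$$

Hence $s_+R^2<\|z\|^2\le4\sigma^2/(1-c)^2$, which contradicts (3) for large $B$. ∎

**Corollary A.4 (Fixed Points).** *Let $R\le c/(\Gamma G)$ be admissible, and let the score be bounded by $G$ within radius $R$. Then ADMM has no fixed point with $\|v-x\|\le R$ and $0<\hat\sigma^2\le\Gamma\|z\|^2$, however $\hat\sigma$ and $\hat\gamma>0$ are chosen.*

*Proof.* At a fixed point, $x_{k+1}=v$. The data-fitting step then gives $A^{\mathsf T}z=\hat\sigma^2u$, and (6) gives $\|u\|\le G$. Theorem A.3 with a constant $c'\in(c,c_\alpha)$ yields $c'\|z\|^2\le R\Gamma G\|z\|^2\le c\|z\|^2$. This is impossible, since $z\ne0$. ∎

To treat the iterates, we transfer the residual inequality to the IML estimate. Differentiating $\Psi_\rho$ gives

$$
\frac{\partial\log\Psi_\rho}{\partial\log\rho^2}=\rho^2\left[\frac{\operatorname{Tr}(AA^{\mathsf T}C_\rho^{-1})}{M}-\frac{\|A^{\mathsf T}r\|^2}{\Phi_\rho}\right]=\frac{\|r\|^2}{\Phi_\rho}-\frac{\operatorname{Tr}C_\rho^{-1}}{M}. \tag{11}
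$$

This derivative is nonpositive at $\hat\rho$ unless $\hat\rho=\rho_{\inf}$. Therefore,

$$
\hat\rho>\rho_{\inf}\quad\Longrightarrow\quad\|r\|^2\le\hat\sigma^2\,M^{-1}\operatorname{Tr}C_{\hat\rho}^{-1}. \tag{12}
$$

Since $I\preceq C_\rho\preceq(1+\rho^2)I$, we also have

$$
\|r\|^2\le\hat\sigma^2\le\hat\Psi\le(1+\hat\rho^2)\hat\sigma^2\le(1+\rho_{\inf}^{-2})\hat\gamma^2. \tag{13}
$$

**Lemma A.5 (IML Near the True Image).** *If $R$ is admissible and $\|v-x\|\le R$, then*

- (a) $\hat\gamma\le(1+\delta)R$;
- (b) $c\hat\gamma^2\le R\|d\|$;
- (c) $B^{-1}R^2(\sigma/R)^{2/(1-\alpha)}\le\hat\Psi\le BR^2$;
- (d) $\hat\rho=\rho_{\inf}$ *whenever* $\|A^{\mathsf T}z\|\le\|z\|/B$.

*Proof.* Fix a small $\epsilon>0$. By (2), we can choose $\rho_0\ge\max\{1,\bar\rho\}$ such that, for large $M$,

$$
\int\log\left(1+\frac1{\rho_0^2\lambda}\right)d\mu\le\epsilon,\qquad(\det C_{\rho_0})^{1/M}>4(1+\bar\rho^2). \tag{14}
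$$

Factor $\Psi_\rho=\gamma_\rho^2P_\rho$, where

$$
\gamma_\rho=\|(\Lambda+\rho^{-2}I)^{-1/2}\tilde z\|,\qquad P_\rho=\det(\Lambda+\rho^{-2}I)^{1/M}.
$$

Then $\gamma_\rho$ increases with $\rho$, and $\gamma_{\hat\rho}=\hat\gamma$. By (8),

$$
\left|\gamma_\rho-\sigma\|(\Lambda+\rho^{-2}I)^{-1/2}\tilde w\|\right|\le R. \tag{15}
$$

*Part (a).* For large $B$, (15) gives $\gamma_{\rho_0}\le R+2\rho_0\sigma\le e^\epsilon R$. This settles the case $\hat\rho\le\rho_0$.

Suppose that $\hat\rho>\rho_0$, and let $q=\hat\gamma/R$ and $h=(\lambda_1+\hat\rho^{-2})^{-1}$. Keeping only the first coordinate of $\tilde w$ in (15), and using $\Omega$ and (3), we get

$$
h\le M^2(R/\sigma)^2(1+q)^2\le M^{2+1/\alpha}(1+q)^2.
$$

The integrals of a nonnegative nonincreasing function $f$ against $\mu_M$ and $\mu$ differ by at most $\Delta f(0)$. Since $\Delta\log M\to0$,

$$
\log\frac{P_{\rho_0}}{P_{\hat\rho}}\le\int\log\left(1+\rho_0^{-2}\min\{\lambda^{-1},h\}\right)d\mu_M\le\epsilon+\Delta\log(1+h)\le2\epsilon+2\Delta\log(1+q).
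$$

By Lemma A.1, $\rho_0$ lies in the window, so $\hat\Psi\le\Psi_{\rho_0}$. This gives $q\le e^{2\epsilon}(1+q)^\Delta$, and hence $q\le e^{3\epsilon}$ for large $M$. Thus (a) holds for small $\epsilon$. It also follows that $P_{\hat\rho}\ge P_{\rho_0}/2$, so

$$
\hat\rho>\rho_0\quad\Longrightarrow\quad\hat\Psi\ge\Psi_{\rho_0}/2. \tag{16}
$$

*Part (b).* Fix $c'\in(c,c_\alpha)$. There are three cases.

If $\|d\|\le\epsilon R$, apply Theorem A.3 with constant $c'$ and radius $(1+\epsilon)R$ to the image $v+d$, whose residual is $r$. Together with (1), this gives

$$
\hat\gamma^2=\hat\rho^2\|r\|^2+\|d\|^2\le\left(\frac{1+\epsilon}{c'}+\epsilon\right)R\|d\|.
$$

If $\|d\|>\epsilon R$ and $\hat\rho\le\rho_0$, then for large $B$,

$$
\hat\gamma^2=\hat\rho^2\langle z,r\rangle=\sigma\hat\rho^2\langle w,r\rangle-\langle e,d\rangle\le2\sigma\rho_0\hat\gamma+R\|d\|\le(1+\epsilon)R\|d\|.
$$

If $\hat\rho>\rho_0$, then (14) and the inequality $(1+t)^{-1}\le\log(1+1/t)$ give $M^{-1}\operatorname{Tr}C_{\hat\rho}^{-1}\le2\epsilon$. By (12) and (1), $\|d\|^2\ge(1-2\epsilon)\hat\gamma^2$. Therefore,

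$$
\hat\gamma^2\le e^{3\epsilon}(1-2\epsilon)^{-1/2}R\|d\|.
$$

Since $c<c'<1$, each of the three bounds implies (b) for small $\epsilon$.

*Part (c).* We have $\Psi_\rho\ge\|z\|^2/(1+\rho_0^2)$ for $\rho\le\rho_0$. With (16), this gives $\hat\Psi\ge\|z\|^2/(2+2\rho_0^2)$ in all cases, and the lower bound follows from Theorem A.3. For the upper bound,

$$
\hat\Psi\le\Psi_{\rho_{\inf}}\le(1+\bar\rho^2)\|z\|^2\le4(1+\bar\rho^2)R^2. \tag{17}
$$

*Part (d).* For $\rho\le\rho_0$ and large $B$,

$$
\Phi_\rho\ge\|z\|^2-\rho^2\|A^{\mathsf T}z\|^2\ge\|z\|^2/2. \tag{18}
$$

The bracket in (11) is then at least $\operatorname{Tr}\Lambda/(M(1+\rho_0^2))-2/B^2$, which is positive for large $B$. So $\hat\rho\notin(\rho_{\inf},\rho_0]$. If $\hat\rho>\rho_0$, then (14), (16), and (18) give $\hat\Psi>(1+\bar\rho^2)\|z\|^2$, contradicting (17). ∎

The next theorem uses the profiled likelihood as a Lyapunov function.

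**Theorem A.6 (Error and Score).** *Let $(v_k)$ satisfy (5) with arbitrary vectors $g_k$. Suppose that $\|v_k-x\|\le R_k$ for $j\le k\le l$, where each $R_k$ is admissible, and let $R=\max_kR_k$. Then*

$$
c^2\sum_{k=j}^{l-1}\frac{\hat\gamma_k^2}{R_k^2}\le\sum_{k=j}^{l-1}\hat\gamma_k^2\|g_k\|^2+\frac{2}{1-\alpha}\log\frac{BR}{\sigma}.
$$

*If also $\|g_k\|\le c/R$ for $j\le k<l$, then $l-j\le T$, with $T$ as in (7).*

*Proof.* The ratio $\hat\rho_k$ is a candidate in the next IML minimization, so $\hat\Psi_{k+1}\le\Psi_{\hat\rho_k}(v_{k+1})$. Taking $\xi=v_k+d_k$ in (1) gives

$$
\hat\rho_k^2\Phi_{\hat\rho_k}(v_{k+1})\le\hat\rho_k^2\|r_k\|^2+\hat\gamma_k^4\|g_k\|^2=\hat\gamma_k^2-\|d_k\|^2+\hat\gamma_k^4\|g_k\|^2.
$$

Hence, at every step of any run,

$$
\frac{\hat\Psi_{k+1}}{\hat\Psi_k}\le1-\frac{\|d_k\|^2}{\hat\gamma_k^2}+\hat\gamma_k^2\|g_k\|^2. \tag{19}
$$

Lemma A.5(b) gives $\|d_k\|^2/\hat\gamma_k^2\ge c^2\hat\gamma_k^2/R_k^2$. Take logarithms in (19), use $\log(1+t)\le t$, and sum over $k$. Bounding $\hat\Psi_j/\hat\Psi_l$ by Lemma A.5(c) proves the first claim.

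For the second claim, use Lemma A.5(b) with radius $R$ and a constant $c'\in(c,c_\alpha)$. By (13) and (19),

$$
\hat\Psi_{k+1}\le\hat\Psi_k(1-\kappa\hat\Psi_k),\qquad\kappa=\frac{c'^2-c^2}{R^2(1+\rho_{\inf}^{-2})}.
$$

Thus $1/\hat\Psi_{k+1}\ge1/\hat\Psi_k+\kappa$, and so $(l-j)\kappa\le1/\hat\Psi_l$. The lower bound in Lemma A.5(c) completes the proof. ∎

For PGM with the proximal denoiser of $\phi$, define $\mathcal E_k=\log\hat\Psi_k+2\phi(v_k)$. Since $\hat\gamma_k^2g_k=x_k-v_{k+1}$, inequality (19) and the optimality of $v_{k+1}$ give, for every image $v'$,

$$
\mathcal E_{k+1}-\mathcal E_k\le\frac{\|x_k-v'\|^2-\|d_k\|^2}{\hat\gamma_k^2}+2\phi(v')-2\phi(v_k). \tag{20}
$$

Taking $v'=v_k$ shows that $\mathcal E_k$ is nonincreasing.

**Corollary A.7 (Error Floor).** *Let $R\le c/G$ be admissible, and let the score be bounded by $G$ within radius $R$.*

1. *After the first iteration, at most $T+1$ consecutive denoised iterates of AdaptivePnP-PGM satisfy $\|v_k-x\|\le R$. The same holds for AdaptivePnP-ADMM if $R\le c/(2G)$.*
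2. *If $D_\gamma$ is the proximal denoiser of a $G$-Lipschitz function, then only finitely many PGM iterates satisfy $\|v_k-x\|\le R$.*
3. *Suppose that a PGM run has $\|x_k-v_{k+1}\|\le\beta\hat\gamma_k$ for all $k$, with $\beta<1$, and that $\sup_k\|v_k-x\|$ is admissible. Then its outputs satisfy $\limsup_k\|x_k-x\|\ge(1-\beta-\delta)R$.*

*Proof.* If $v_k$ and $v_{k+1}$ both lie in the ball, then $\|g_k\|\le G$ for PGM. For ADMM, (6) and $0\preceq J_k\preceq I$ give $\|g_k\|\le2G$. Part 1 now follows from Theorem A.6.

For part 2, let $v_k$ lie in the ball, and fix $c'\in(c,c_\alpha)$. Lemma A.5(b) gives $\|d_k\|/\hat\gamma_k^2\ge c'/R>G$. Taking $v'=x_k-G\hat\gamma_k^2d_k/\|d_k\|$ in (20) gives

$$
\mathcal E_k-\mathcal E_{k+1}\ge\hat\gamma_k^2\left(\frac{\|d_k\|}{\hat\gamma_k^2}-G\right)^2\ge\frac{(c'-c)^2\hat\gamma_k^2}{R^2}.
$$

By (13) and Lemma A.5(c), the right side has a positive lower bound independent of $k$. The value $\mathcal E_k$ is also bounded below whenever $v_k$ lies in the ball. Since $\mathcal E_k$ never increases, there are only finitely many such $k$.

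For part 3, let $\ell=\limsup_k\|v_k-x\|$. Part 1 gives $\ell\ge R$, and Lemma A.5(a) gives $\limsup_k\hat\gamma_k\le(1+\delta)\ell$. The claim follows from $\|x_k-x\|\ge\|v_{k+1}-x\|-\beta\hat\gamma_k$. ∎

We now show that the constant is optimal. In the remaining proofs, $o(1)$ refers to the limit $M\to\infty$ followed by $\sigma\to0$.

**Theorem A.8 (Sharpness).** *Let $c_+>c_\alpha$, $G>0$, and $x=0$. Let $\sigma$ be sufficiently small and then $M$ sufficiently large. For each of the two algorithms there is a denoiser, independent of $w$, with $\|S_\gamma\|\le G$ everywhere, such that on $\Omega$ the algorithm has a fixed point with $\|v-x\|\le c_+/G$. Consequently, $c_\alpha$ cannot be increased in Theorem A.3, in Corollary A.4, or in the PGM statement of Corollary A.7(1).*

*Proof.* Write $Q=Q_{c_\alpha}$. For $s>0$, let

$$
z=\sigma\,Q(AA^{\mathsf T}/s)^{-1}w,\qquad H=s^{-2}(A^{\mathsf T}A-2c_\alpha sI),\qquad v=HA^{\mathsf T}z.
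$$

Then $z+Av=\sigma w=y$, so $z$ is the residual of $v$. Let $I_0$, $I_1$, and $I_2$ be the values of $\mathcal I$ at $1/Q^2$, $t/Q^2$, and $t(t-2c_\alpha)^2/Q^2$. By (10),

$$
I_1+I_2-2c_\alpha I_0=\mathcal I(\psi_{c_\alpha})=0,
$$

so $\sqrt{I_1I_2}\le c_\alpha I_0$.

Fix $c'\in(c_\alpha,c_+)$, and choose $s=s(\sigma)\to0$ with $\sigma^2\mu(s)I_2/s\to(c'/G)^2$. Lemma A.2 gives

$$
\|z\|^2\sim\sigma^2\mu(s)I_0,\qquad\|A^{\mathsf T}z\|^2\sim\sigma^2s\mu(s)I_1,\qquad\|v\|\to c'/G.
$$

Thus $\|A^{\mathsf T}z\|/\|z\|\to0$. Lemma A.5(d) gives $\hat\rho=\rho_{\inf}=:\rho$, and the first inequality in (18) gives $\hat\sigma^2\sim\|z\|^2$. Therefore,

$$
\frac{\|A^{\mathsf T}z\|}{\hat\sigma^2}\le\left(\frac{c_\alpha}{c'}+o(1)\right)G<G. \tag{21}
$$

Let $J=I$ for ADMM and $J=(I+\rho^2A^{\mathsf T}A)^{-1}$ for PGM. For each $M$, the matrix $H+\rho^2J$ is singular for only finitely many $s$, so an arbitrarily small change of $s$ makes it invertible. Let $\Pi_\gamma$ be the projection onto the ball of radius $G\gamma^2$ about the origin, and define

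$$
D_\gamma(\xi)=\xi-\Pi_\gamma\!\left(\rho^2J(H+\rho^2J)^{-1}\xi\right).
$$

Its score is bounded by $G$. At $\xi=v+\rho^2JA^{\mathsf T}z$, the argument of $\Pi_{\hat\gamma}$ equals $\rho^2JA^{\mathsf T}z$. By (21), this vector has norm less than $G\hat\gamma^2$, so $D_{\hat\gamma}(\xi)=v$.

For PGM, $\xi=F_\rho(v)$, so $v$ is a fixed point. For ADMM, let $u=A^{\mathsf T}z/\hat\sigma^2$. Then $\xi=v+\hat\gamma^2u$ and $F_\rho(v-\hat\gamma^2u)=v$, so $(v,u)$ is a fixed point. ∎

Finally, we analyze the example, in which $\alpha=1/2$ and $p=0$.

**Theorem A.9 (Gaussian Example).** *In the setting of Section IV, there is a constant $R_0>0$, depending only on $L$, with the following property. Fix $\delta,\rho>0$, and let $\sigma$ be sufficiently small. Then, with probability tending to one as $n\to\infty$:*

1. *PnP-PGM with the true $\sigma$ and $\gamma=\rho\sigma$ converges to an image with mean squared error at most $2b\sigma$.*
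2. *AdaptivePnP-ADMM has a fixed point with mean squared error at most $1+\delta$, and all its fixed points have mean squared error at least $1-\delta$.*
3. *All iterates of AdaptivePnP-PGM started from $x_0=A^{\mathsf T}y$ satisfy $\|x_k-x\|\ge R_0$ and $\|v_k-x\|\ge R_0$.*

*Proof.* We have $\|x-m\|\to1$ and $\langle x,m\rangle\to1$ in probability. Define

$$
a_0(s)=\int\frac{s\,d\mu}{(\lambda+s)^2},\qquad a_1(s)=\int\frac{\lambda\,d\mu}{(\lambda+s)^2}.
$$

By Lemma A.2, both are asymptotic to $\pi b/(4\sqrt s)$ as $s\to0$. Also, $sa_0(s)\le1$ and $sa_1(s)\le1/4$.

Let $v^s=m+A^{\mathsf T}(AA^{\mathsf T}+sI)^{-1}y$, with residual $z^s$. As $n\to\infty$, the law of large numbers gives

$$
\|v^s-x\|^2\to sa_0+\sigma^2a_1,\qquad\frac{\|z^s\|^2}{s}\to sa_1+\sigma^2a_0,\qquad\|v^s-m\|^2\to\int\frac{\lambda^2\,d\mu}{(\lambda+s)^2}+\sigma^2a_1. \tag{22}
$$

The convergence is in probability. It is uniform on compact subsets of $s>0$, because the three quantities have derivatives bounded in probability there.

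*Part 1.* With fixed parameters, the iteration is a contraction with factor $(1+\gamma^2)^{-1}$, and $x_k\to v^s$ for $s=\sigma^2/(1+\gamma^2)$. By (22), the error is $(\pi b/2+o(1))\sigma$.

*Part 2.* At a fixed point, $u=v-m$ and $A^{\mathsf T}z=\hat\sigma^2u$. The fixed points are therefore exactly the images $v^s$ at which $\hat\sigma^2=s$. Each satisfies $s\le\|z^s\|^2\le\|y\|^2\le2$.

Choose $s_0$ with $\sigma^2a_1(s_0)>10$. Since $\|v^s-m\|$ decreases with $s$, every $s\le s_0$ has $\|v^s-m\|\ge3$, and hence error greater than one.

For a fixed point with $s\in[s_0,2]$, (22) gives $sa_1+\sigma^2a_0\ge1-o(1)$. Thus $\sigma^2/s\ge\sigma^2a_0\ge1/2$, so $s\le2\sigma^2$. It follows that $sa_1=o(1)$ and $a_1/a_0=1+o(1)$. The mean squared error is then at least $\sigma^2a_1-o(1)\ge1-o(1)$.

For existence, let $s_\star=(\pi b\sigma^2/4)^2$, and let $|s/s_\star-1|\le\eta$ for a small fixed $\eta$. By (22), both $\|v^s-x\|^2$ and $\|z^s\|^2/s$ equal $\sqrt{s_\star/s}+o(1)$. Moreover, $\|A^{\mathsf T}z^s\|=s\|v^s-m\|=O(s)$. Lemma A.5(d) gives $\hat\rho=\rho_{\inf}$ throughout this interval. Hence $\hat\sigma^2/s$ is continuous in $s$, and by (18) it equals $\sqrt{s_\star/s}+o(1)$. The intermediate value theorem gives the required fixed point.

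*Part 3.* We use a Fejér-type comparison with an image that fits most of the noise. Let $s_1=B_1\sigma^4$, and define

$$
\bar x=x+\sigma A^{\mathsf T}(AA^{\mathsf T}+s_1I)^{-1}w,\qquad\bar r=y-A\bar x.
$$

Then $\|\bar x-x\|^2\to\sigma^2a_1(s_1)$ and $\|\bar r\|^2\to\sigma^2s_1a_0(s_1)$. We can therefore fix the constant $B_1$ so that

$$
\|\bar x-x\|\le1/10,\qquad\|\bar x-m\|^2\le5/4,\qquad\|\bar r\|^2\le s_1/8.
$$

Let $k_\star$ be the first $k\ge1$ with $\hat\sigma_k^2<s_1$, and let $k_\star=\infty$ if there is none.

First consider the iterates up to $k_\star$. For $k\ge1$ we have $\langle v_k-\bar x,d_k\rangle=\hat\rho_k^2\langle\bar r,r_k\rangle-\hat\gamma_k^2$. Using $2\langle\bar r,r_k\rangle\le\|\bar r\|^2+\|r_k\|^2$ and (1), we get

$$
\|x_k-\bar x\|^2\le\|v_k-\bar x\|^2-\hat\gamma_k^2+\hat\rho_k^2\|\bar r\|^2.
$$

The denoising step satisfies $x_k=v_{k+1}+\hat\gamma_k^2(v_{k+1}-m)$. Since $\langle v-\bar x,v-m\rangle\ge-\|\bar x-m\|^2/4$ for every $v$,

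$$
\|v_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+\tfrac58\hat\gamma_k^2.
$$

For $1\le k<k_\star$ we have $\hat\rho_k^2\|\bar r\|^2\le\hat\gamma_k^2/8$. Combining these bounds gives

$$
\|v_{k+1}-\bar x\|^2\le\|v_k-\bar x\|^2-\hat\gamma_k^2/4.
$$

Both $x_0$ and $m$ lie within distance $2$ of $x$, and so does their convex combination $v_1$. Thus $\|v_1-\bar x\|\le3$, and Lemma A.5(a) gives $\hat\gamma_0\le4$. For $1\le k\le k_\star$, it follows that $\|v_k-x\|\le4$ and $\sum_{j<k}\hat\gamma_j^2\le52$.

Since $Am=0$, both $x_0$ and every $d_k$ are orthogonal to $m$. Therefore, for these $k$,

$$
1-\langle x_k,m\rangle=1-\langle v_k,m\rangle=\prod_{j<k}(1+\hat\gamma_j^2)^{-1}\ge e^{-52}.
$$

As $\langle x,m\rangle\to1$, these iterates and $x_0$ all have error at least $e^{-53}$.

Now suppose that $k_\star<\infty$. Lemma A.5(a) and $\|d_{k_\star}\|\le\hat\gamma_{k_\star}$ give $\|x_{k_\star}-x\|\le12$. Theorem A.3(2) then gives $\|r_{k_\star}\|^2\ge\sigma^4/(144B)$. By (12), either $\hat\rho_{k_\star}\le\bar\rho$ or

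$$
M^{-1}\operatorname{Tr}C_{\hat\rho_{k_\star}}^{-1}\ge\frac1{144BB_1}.
$$

Since $\mu(0)=0$, in either case $\hat\rho_{k_\star}$ is bounded by a constant. So (13) gives $\hat\Psi_{k_\star}=O(\sigma^4)$.

The denoiser is the proximal denoiser of $\phi(v)=\|v-m\|^2/2$, so $\mathcal E_k$ is nonincreasing by (20). Hence, for a constant $B_2$ and all $k\ge k_\star$,

$$
\|r_k\|^2\le\hat\Psi_k\le\hat\Psi_{k_\star}\exp\|v_{k_\star}-m\|^2\le B_2\sigma^4.
$$

If $x_k$ or $v_k$ were within distance $R_0$ of $x$, then Theorem A.3(2) or Lemma A.5(c) would give $\hat\Psi_k\ge\sigma^4/(BR_0^2)$. Any $R_0<\min\{e^{-53},(BB_2)^{-1/2}\}$ therefore has the required property. ∎
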